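\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Information Reconstruction on an Infinite Tree by a Quadratic Estimator:\\ A Short Proof for the $4\times4$-state Asymmetric Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reconstruction problem asks whether the $n$th level of a noisy tree retains information about the root as $n$ grows. For the F81 model of DNA evolution with base frequencies $(\frac\theta2,\frac\theta2,\frac{1-\theta}2,\frac{1-\theta}2)$, Liu and Ning proved that the Kesten-Stigum bound is not sharp on any $d$-ary tree when $|\theta-\frac12|>\frac{\sqrt3}{6}$. We give a short, self-contained proof. We add one quadratic term of mean zero to the classical linear estimator of the root. The variance of the new estimator obeys an exact recursion, and an explicit barrier keeps it bounded. No posterior probabilities or concentration estimates are needed. An appendix uses the same idea to extend the conclusion to all non-uniform base frequencies, and in particular to every $\theta\ne\frac12$.

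\medskip
\noindent\textbf{Keywords} Kesten-Stigum reconstruction bound $\cdot$ Markov random fields on trees $\cdot$ Unbiased estimator $\cdot$ Variance recursion

\smallskip
\noindent\textbf{Mathematics Subject Classification} 60K35 $\cdot$ 82B26 $\cdot$ 82B20
\end{abstract}

\section{Introduction}

\subsection{Noisy data and the reconstruction problem}

When a signal is copied with errors from one generation to the next, the data grow exponentially while each single copy forgets its source. The broadcasting process models this competition. Let $\mathbb T$ be the infinite tree with root $\rho$ in which each vertex has $d\ge2$ children. Let $\mathbf M=(M_{ij})$ be a transition matrix on a finite set $\mathcal C$, with stationary distribution $\pi$. The root receives a state $\sigma_\rho$ with law $\pi$. Each child of a vertex in state $i$ then independently takes state $j$ with probability $M_{ij}$. Write $\sigma(n)$ for the states on level $n$, and $\sigma^i(n)$ for the same vector given $\sigma_\rho=i$.

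\begin{definition}
The model is \textup{\textbf{reconstructible}} if there are states $i,j$ for which the total variation distance $d_{TV}(\sigma^i(n),\sigma^j(n))$ does not tend to $0$.
\end{definition}

\subsection{Existing results}

Let $\lambda$ be the eigenvalue of $\mathbf M$ of second largest modulus. By \citet{KS}, the model is reconstructible when $d|\lambda|^2>1$. This Kesten-Stigum bound is sharp for the symmetric binary channel \citep{BRZ} and for nearly symmetric ones \citep{BCMR}. \citet{Mossel} showed that it is not sharp for very asymmetric binary channels, nor for Potts channels with many states. \citet{Sly} proved non-sharpness for Potts channels with $q\ge5$ states. For the ferromagnetic Potts channel with $q=4$, \citet{MSS} proved sharpness for large $d$, and a computer-assisted preprint of \citet{OpenAI} reports sharpness for all $d\ge2$.

For binary channels, \citet{LNbinary} proved non-sharpness for every $d$ when $\pi_1\pi_2<\frac16$. The same critical asymmetry appears in the large degree analysis of \citet{CLM} and in the cavity expansions of \citet{RSZ}. \citet{LN} proved the four-state result discussed below.

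These two papers of Liu and Ning are the work closest to ours, and both follow the method of \citet{Sly}. They expand moments of the posterior law of the root to second order. To control the remainders, they show that the information cannot drop too fast, that a few distant vertices say little about the root, that the posterior concentrates, and that certain ratios of moments stabilize.

\subsection{Motivation and the Main Theorem}

In the F81 model of \citet{Felsenstein}, a nucleotide is either copied or drawn afresh from the base frequencies:
\begin{equation}\label{eq:channel}
M_{ij}=\lambda\delta_{ij}+(1-\lambda)\pi_j,\qquad 0<\lambda<1 .
\end{equation}
\citet{LN} label the bases $A,T,G,C$ by $1,2,3,4$ and take
\begin{equation}\label{eq:pi}
\pi=\Big(\frac\theta2,\ \frac\theta2,\ \frac{1-\theta}2,\ \frac{1-\theta}2\Big).
\end{equation}
Reconstruction requires only one statistic that works, so there is no need to study the optimal one. With a statistic whose variance can be computed exactly, we obtain their theorem without any of the estimates listed above.

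\begin{maintheorem}
Let $\theta\in\big(0,\frac{3-\sqrt3}6\big)\cup\big(\frac{3+\sqrt3}6,1\big)$ and $d\ge2$. There is $\lambda_0\in(0,d^{-1/2})$ such that the model \eqref{eq:channel}--\eqref{eq:pi} is reconstructible for all $\lambda\in(\lambda_0,d^{-1/2}]$. In particular, the Kesten-Stigum bound is not sharp.
\end{maintheorem}

\subsection{Proof sketch}

We record only the community of a state, $\{1,2\}$ or $\{3,4\}$, as a sign $s=\pm1$. The signs form a binary broadcasting process, so at this point one could quote \citet{LNbinary}. That would only move the difficulty, and we use no earlier result.

Suppose that the $d$ subtrees of the root give independent unbiased estimates $Y_1,\dots,Y_d$ of its sign. Averaging them gives the classical linear estimator, whose variance grows linearly with the depth when $d\lambda^2=1$. But $s^2=1$, so $Y_jY_k-1$ has mean zero for $j\ne k$, whatever the sign is. We may subtract a small multiple of these terms without creating a bias. Put $m=2\theta-1$. With the right multiple, the growth of the variance per level changes, in the limit of large variance, from
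\[
\Big(1-\frac1d\Big)(1-m^2)\qquad\text{to}\qquad\Big(1-\frac1d\Big)(1-3m^2).
\]
The hypothesis on $\theta$ says exactly that $3m^2>1$. The variance is then trapped below a barrier, and it stays trapped when $\lambda$ is lowered slightly.

The second moment analysis of linear estimators is taken from \citet{EKPS} and \citet{MP}; see \citet{MRS} for its recursive, conditionally unbiased form. Subtracting a term of mean zero is the standard device of control variates, and our barrier uses the usual Poisson equation of a Markov chain. What we add is the quadratic correction at every vertex and its exact analysis.

\subsection{Organization of the paper}

Section~\ref{sec:prep} reduces reconstruction to a second moment bound. Section~\ref{sec:rec} defines the estimator and computes its variance, Section~\ref{sec:barrier} constructs the barrier, and Section~\ref{sec:proof} concludes. The appendix treats general base frequencies and is not needed for the Main Theorem.

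\section{Preparation}\label{sec:prep}

\subsection{Notations}

Set $\tau_v=1$ if $\sigma_v\in\{1,2\}$ and $\tau_v=-1$ otherwise, and let
\[
m=2\theta-1,\qquad \gamma=1-\frac1d,\qquad \lambda_*=d^{-1/2}.
\]
For a function $f$ of $s\in\{-1,1\}$, write
\[
\overline f=\theta f(1)+(1-\theta)f(-1),\qquad K_\lambda f=\lambda f+(1-\lambda)\overline f .
\]
Inequalities between such functions are pointwise. If $u$ is a child of $\rho$, then \eqref{eq:channel} gives $\E(f(\tau_u)\mid\sigma_\rho)=(K_\lambda f)(\tau_\rho)$. In particular, given $\sigma_\rho$, the sign $\tau_u$ has mean $\lambda\tau_\rho+(1-\lambda)m$ and variance $g_\lambda(\tau_\rho)$, where
\begin{equation}\label{eq:g}
g_\lambda(s)=1-\big(\lambda s+(1-\lambda)m\big)^2\ge0,\qquad \overline{g_\lambda}=(1-\lambda^2)(1-m^2).
\end{equation}

\subsection{A sufficient condition for reconstruction}

\begin{lemma}\label{lem:tv}
Let $S$ be a real function of $\sigma(n)$ with $\E(S^2\mid\sigma_\rho)\le C$. Then for all states $i,j$,
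\[
\big(\E(S\mid\sigma_\rho=i)-\E(S\mid\sigma_\rho=j)\big)^2\le4C\,d_{TV}(\sigma^i(n),\sigma^j(n)).
\]
\end{lemma}

\begin{proof}
Let $p$ and $p'$ be the laws of $\sigma^i(n)$ and $\sigma^j(n)$. By the Cauchy-Schwarz inequality, with sums over all configurations on level $n$,
\[
\Big(\sum S\,(p-p')\Big)^2\le\sum S^2(p+p')\cdot\sum|p-p'|\le2C\cdot2\,d_{TV}(\sigma^i(n),\sigma^j(n)).\qedhere
\]
\end{proof}

\section{Recursive formulas}\label{sec:rec}

\subsection{Recursion for the estimator}

Fix a real number $\varepsilon$. We define a function $S_n$ of $\sigma(n)$, starting from $S_0=\tau_\rho$. Let $u_1,\dots,u_d$ be the children of $\rho$, and let $S_n^{(j)}$ be the function $S_n$ evaluated in the subtree rooted at $u_j$. Put
\begin{equation}\label{eq:S}
Y_j=\frac{S_n^{(j)}-(1-\lambda)m}{\lambda},\qquad
S_{n+1}=\frac1d\sum_{j=1}^dY_j-\frac{\varepsilon}{d(d-1)}\sum_{j<k}(Y_jY_k-1).
\end{equation}

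\subsection{Recursion for the variance}

For a function $V$ of $s\in\{-1,1\}$, define another such function by
\begin{equation}\label{eq:F}
F_{\lambda,\varepsilon}(V)=(1-\varepsilon s)^2\,W+\frac{(\varepsilon W)^2}{2\gamma},
\qquad\text{where}\quad W=\frac{K_\lambda V+g_\lambda}{d\lambda^2}.
\end{equation}

\begin{lemma}\label{lem:var}
Let $V_0=0$ and $V_{n+1}=F_{\lambda,\varepsilon}(V_n)$. For every $n\ge0$,
\[
\E(S_n\mid\sigma_\rho)=\tau_\rho\qquad\text{and}\qquad\Var(S_n\mid\sigma_\rho)=V_n(\tau_\rho).
\]
\end{lemma}

\begin{proof}
The case $n=0$ is clear. Assume the claim for $n$, and condition on a root state of sign $s$. The errors $\xi_j=Y_j-s$ are then independent. Given also $\sigma_{u_j}$, the variable $S_n^{(j)}$ has mean $\tau_{u_j}$ and variance $V_n(\tau_{u_j})$. So the laws of total expectation and total variance give
\[
\E\xi_j=0,\qquad \E\xi_j^2=\frac{(K_\lambda V_n)(s)+g_\lambda(s)}{\lambda^2}=d\,W(s),
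\]
with $W$ as in \eqref{eq:F} for $V=V_n$. Since $s^2=1$, we have $Y_jY_k-1=s(\xi_j+\xi_k)+\xi_j\xi_k$, and \eqref{eq:S} becomes
\[
S_{n+1}-s=\frac{1-\varepsilon s}{d}\sum_j\xi_j-\frac{\varepsilon}{d(d-1)}\sum_{j<k}\xi_j\xi_k .
\]
The variables $\xi_j$ and $\xi_j\xi_k$ $(j<k)$ are centered. They are also pairwise orthogonal, because in the product of two different ones some $\xi_l$ occurs exactly once. Hence $S_{n+1}$ has mean $s$ and variance
\[
\frac{(1-\varepsilon s)^2}{d^2}\cdot d\cdot dW(s)+\frac{\varepsilon^2}{d^2(d-1)^2}\binom d2\big(dW(s)\big)^2=F_{\lambda,\varepsilon}(V_n)(s).\qedhere
\]
\end{proof}

\section{Variance analysis}\label{sec:barrier}

We now find a strict barrier for the recursion at the Kesten-Stigum point.

\begin{lemma}\label{lem:barrier}
If $3m^2>1$, there are a number $\varepsilon$ and a function $U>0$ such that $F_{\lambda_*,\varepsilon}(U)<U$.
\end{lemma}

\begin{proof}
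Write $g=g_{\lambda_*}$, so that $\overline g=\gamma(1-m^2)$ by \eqref{eq:g}. Set
\[
\alpha=2\gamma m,\qquad h(s)=\frac{g(s)-2\alpha s}{1-\lambda_*},\qquad U=\frac\alpha\varepsilon+h,
\]
and let $\varepsilon\to0$ with the sign of $m$. Then $U>0$ for small $|\varepsilon|$. Since $d\lambda_*^2=1$, the function $W$ attached to $U$ in \eqref{eq:F} satisfies
\[
W-U=(1-\lambda_*)(\overline h-h)+g=\overline g-2\alpha m+2\alpha s .
\]
In particular $\varepsilon W\to\alpha$. Therefore, for both values of $s$,
\begin{align*}
F_{\lambda_*,\varepsilon}(U)-U&=(W-U)-(2s-\varepsilon)\,\varepsilon W+\frac{(\varepsilon W)^2}{2\gamma}\\
&\longrightarrow\ \overline g-2\alpha m+\frac{\alpha^2}{2\gamma}=\gamma(1-3m^2)<0.\qedhere
\end{align*}
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

The hypothesis on $\theta$ is equivalent to $3m^2>1$. Fix $\varepsilon$ and $U$ from Lemma~\ref{lem:barrier}. The two numbers $F_{\lambda,\varepsilon}(U)(\pm1)$ are continuous in $\lambda$, so there is $\lambda_0\in(0,\lambda_*)$ such that $F_{\lambda,\varepsilon}(U)<U$ for all $\lambda\in(\lambda_0,\lambda_*]$. Fix such a $\lambda$.

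Since $K_\lambda$ is an averaging operator and $g_\lambda\ge0$, the map $F_{\lambda,\varepsilon}$ preserves order on nonnegative functions. Thus $0\le V_n\le U$ implies
\[
0\le V_{n+1}=F_{\lambda,\varepsilon}(V_n)\le F_{\lambda,\varepsilon}(U)<U .
\]
As $V_0=0$, we get $V_n\le U$ for all $n$. By Lemma~\ref{lem:var}, $S_n$ has mean $1$ given $\sigma_\rho=1$ and mean $-1$ given $\sigma_\rho=3$, and $\E(S_n^2\mid\sigma_\rho)\le1+\max U$. Lemma~\ref{lem:tv} now gives
\[
d_{TV}(\sigma^1(n),\sigma^3(n))\ge\frac1{1+\max U}>0\qquad\text{for all }n .
\]
This proves the Main Theorem. \qed

\appendix
\section{General base frequencies}

The sign $\tau_v$ discards the information inside each community. A vector-valued estimator can use it, and this gives a stronger result.

\begin{theorem}\label{thm:general}
Let $d,q\ge2$, and let $\pi$ be a positive probability vector on $\{1,\dots,q\}$ with
\begin{equation}\label{eq:crit}
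\sum_{i=1}^q\frac1{\pi_i}>5q-4 .
\end{equation}
Then the conclusion of the Main Theorem holds for the channel \eqref{eq:channel}.
\end{theorem}

Recall that $\sum_i1/\pi_i\ge q^2$, with equality only for uniform $\pi$, and note that $q^2-(5q-4)=(q-1)(q-4)$. For $q=4$, condition \eqref{eq:crit} therefore holds for every non-uniform $\pi$, including \eqref{eq:pi} for every $\theta\ne\frac12$. The value $\theta=\frac12$ cannot be added, by \citet{MSS}. For $q\ge5$ the condition always holds, which recovers the ferromagnetic non-sharpness theorem of \citet{Sly}. For $q=2$ it reads $\pi_1\pi_2<\frac16$.

Below, a bar denotes the average under $\pi$, we keep $K_\lambda f=\lambda f+(1-\lambda)\overline f$, and $\preceq$ is the positive semidefinite order. We first choose coordinates and a substitute for the identity $s^2=1$. The role of third moments here is familiar from the expansions of \citet{LKZ} and \citet{RSZ}.

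\begin{lemma}\label{lem:basis}
Assume \eqref{eq:crit}. There are $r>2$, a nonempty orthonormal family $\phi=(\phi_1,\dots,\phi_p)^\top$ of centered functions in $L^2(\pi)$, and $G=\diag(\mu_1,\dots,\mu_p)\succ0$, such that the symmetric matrices $T_a=\overline{\phi_a\,\phi\phi^\top}$ satisfy
\begin{equation}\label{eq:basis}
\phi\phi^\top=I+\sum_a\phi_aT_a,\qquad \tr(GT_aGT_e)=r\mu_a^2\,\delta_{ae}.
\end{equation}
\end{lemma}

\begin{proof}
Start with an orthonormal basis $\phi_1,\dots,\phi_{q-1}$ of all centered functions. The first identity is then the expansion of each product $\phi_b\phi_c$ in the basis $1,\phi_1,\dots,\phi_{q-1}$. For $G\succeq0$ let
\[
\Phi(G)=\sum_{i,j}\pi_i\pi_j\big(\phi(i)^\top G\,\phi(j)\big)^3 .
\]
Since $\phi(i)^\top\phi(j)=\delta_{ij}/\pi_i-1$, we have $\Phi(I)=\sum_i1/\pi_i-3q+2>2(q-1)$. By homogeneity and compactness, $\Phi(G)/\tr(G^3)$ thus attains a maximum $r>2$ over nonzero $G\succeq0$. After rotating the basis, a maximizer is $G=\diag(\mu_a)$.

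The function $r\tr(G^3)-\Phi(G)$ is nonnegative on the positive semidefinite cone and vanishes at the maximizer. Its gradient there is $3D$, where
\[
D_{ae}=r\mu_a^2\delta_{ae}-\sum_{b,c}\mu_b\mu_c(T_a)_{bc}(T_e)_{bc}.
\]
Differentiating in the directions $xx^\top$ shows $D\succeq0$. If $\mu_a>0$, we may vary $\mu_a$ both ways, so $D_{aa}=0$. If $\mu_a=0$, the formula gives $D_{aa}\le0$. So $D$ is positive semidefinite with zero diagonal, and $D=0$. This is the second identity.

Finally, if $\mu_a=0$, then $D_{aa}=0$ forces $(T_a)_{bc}=0$ whenever $\mu_b\mu_c>0$. Hence both identities survive when we delete all indices $a$ with $\mu_a=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{The estimator.} Put $B_a=\gamma\mu_a^{-1}GT_aG$. For $x,y\in\mathbb R^p$ and a symmetric matrix $W$, define a vector $Q(x,y)$ and a matrix $H(W)$ by
\[
Q(x,y)_a=x^\top B_ay-\tr B_a-\frac{\gamma r\mu_a}2(x_a+y_a),\qquad H(W)_{ae}=\tr(B_aWB_eW).
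\]
The second identity in \eqref{eq:basis} gives $H(G^{-1})=\gamma^2rI$ and $\tr(B_aT_e)=\gamma r\mu_a\delta_{ae}$. The first then gives $Q(\phi(i),\phi(i))=0$ for every state $i$. Consequently
\[
Q\big(\phi(i)+\xi,\ \phi(i)+\xi'\big)=L(i)(\xi+\xi')+\big(\xi^\top B_a\xi'\big)_{a=1}^p,
\]
where $L(i)_{ae}=(B_a\phi(i))_e-\frac{\gamma r}2G_{ae}$. Note that $\overline L=-\frac{\gamma r}2G$. Define
\[
S_0=\phi(\sigma_\rho),\qquad Y_j=\frac{S_n^{(j)}}\lambda,\qquad
S_{n+1}=\frac1d\sum_jY_j+\frac\varepsilon{d(d-1)}\sum_{j<k}Q(Y_j,Y_k).
\]

\emph{The covariance.} Let $g_\lambda(i)=\Cov(\phi(\sigma_{u_1})\mid\sigma_\rho=i)$. Since $K_\lambda\phi=\lambda\phi$, we have $\overline{g_\lambda}=(1-\lambda^2)I$. For a function $V$ from states to symmetric matrices, put
\[
F_{\lambda,\varepsilon}(V)=(I+\varepsilon L)\,W\,(I+\varepsilon L)^\top+\frac{H(\varepsilon W)}{2\gamma},\qquad W=\frac{K_\lambda V+g_\lambda}{d\lambda^2},
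\]
and let $V_0=0$, $V_{n+1}=F_{\lambda,\varepsilon}(V_n)$. Given $\sigma_\rho=i$, the vector $S_n$ has mean $\phi(i)$ and covariance $V_n(i)$. Indeed, if this holds for $n$, the errors $\xi_j=Y_j-\phi(i)$ are independent and centered with covariance $dW(i)$, and
\[
S_{n+1}-\phi(i)=\frac{I+\varepsilon L(i)}d\sum_j\xi_j+\frac\varepsilon{d(d-1)}\sum_{j<k}\big(\xi_j^\top B_a\xi_k\big)_{a=1}^p .
\]
The summands are centered and uncorrelated as in Lemma~\ref{lem:var}, and each vector in the last sum has covariance $H(dW(i))$. This proves the claim for $n+1$.

The map $F_{\lambda,\varepsilon}$ preserves order on positive semidefinite functions. Only the term $H$ needs checking. We have $x^\top H(W)x=\tr(BWBW)$ with the symmetric matrix $B=\sum_ax_aB_a$. A product of two positive semidefinite matrices has nonnegative trace, so $0\preceq W\preceq W'$ implies
\[
0\le\tr(BWBW)\le\tr(BWBW')\le\tr(BW'BW').
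\]

\emph{The barrier.} Take $\lambda=\lambda_*$ and $g=g_{\lambda_*}$, and set
\[
J=LG^{-1}+G^{-1}L^\top,\qquad U=\frac{G^{-1}}\varepsilon+\frac{g+J}{1-\lambda_*}.
\]
Then $\overline g=\gamma I$ and $\overline J=-\gamma rI$, and the function $W$ attached to $U$ satisfies $W-U=\overline g+\overline J-J$. As $\varepsilon\downarrow0$, we get $\varepsilon W\to G^{-1}$ and
\[
F_{\lambda_*,\varepsilon}(U)-U\ \longrightarrow\ \overline g+\overline J+\frac{H(G^{-1})}{2\gamma}=\gamma\Big(1-\frac r2\Big)I\prec0 .
\]
Fix $\varepsilon>0$ so small that $U\succ0$ and $F_{\lambda_*,\varepsilon}(U)\prec U$ at every state. By continuity, $F_{\lambda,\varepsilon}(U)\prec U$ for all $\lambda$ near $\lambda_*$, and for these $\lambda$ induction gives $V_n\preceq U$ for all $n$. To finish, apply Lemma~\ref{lem:tv} to the first coordinate of $S_n$ and two states with $\phi_1(i)\ne\phi_1(j)$.
\end{proof}

\begin{thebibliography}{99}
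\small

\bibitem[Bleher et~al.(1995)]{BRZ}
Bleher PM, Ruiz J, Zagrebnov VA (1995) On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. J Stat Phys 79:473--482

\bibitem[Borgs et~al.(2006)]{BCMR}
Borgs C, Chayes J, Mossel E, Roch S (2006) The Kesten-Stigum reconstruction bound is tight for roughly symmetric binary channels. In: Proc 47th IEEE FOCS, pp 518--530

\bibitem[Caltagirone et~al.(2016)]{CLM}
Caltagirone F, Lelarge M, Miolane L (2016) Recovering asymmetric communities in the stochastic block model. arXiv:1610.03680

\bibitem[Evans et~al.(2000)]{EKPS}
Evans W, Kenyon C, Peres Y, Schulman LJ (2000) Broadcasting on trees and the Ising model. Ann Appl Probab 10:410--433

\bibitem[Felsenstein(1981)]{Felsenstein}
Felsenstein J (1981) Evolutionary trees from DNA sequences: a maximum likelihood approach. J Mol Evol 17:368--376

\bibitem[Kesten and Stigum(1966)]{KS}
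Kesten H, Stigum BP (1966) Additional limit theorems for indecomposable multidimensional Galton-Watson processes. Ann Math Statist 37:1463--1481

\bibitem[Lesieur et~al.(2017)]{LKZ}
Lesieur T, Krzakala F, Zdeborov\'a L (2017) Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. J Stat Mech 2017:073403

\bibitem[Liu and Ning(2018a)]{LN}
Liu W, Ning N (2018a) Big data information reconstruction on an infinite tree for a $4\times4$-state asymmetric model with community effects. arXiv:1812.10475

\bibitem[Liu and Ning(2018b)]{LNbinary}
Liu W, Ning N (2018b) Large degree asymptotics and the reconstruction threshold of the asymmetric binary channels. arXiv:1812.06039

\bibitem[Mossel(2001)]{Mossel}
Mossel E (2001) Reconstruction on trees: beating the second eigenvalue. Ann Appl Probab 11:285--300

\bibitem[Mossel and Peres(2003)]{MP}
Mossel E, Peres Y (2003) Information flow on trees. Ann Appl Probab 13:817--844

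\bibitem[Mossel et~al.(2011)]{MRS}
Mossel E, Roch S, Sly A (2011) Robust estimation of latent tree graphical models: inferring hidden states with inexact parameters. arXiv:1109.4668

\bibitem[Mossel et~al.(2025)]{MSS}
Mossel E, Sly A, Sohn Y (2025) Exact phase transitions for stochastic block models and reconstruction on trees. Ann Probab 53:967--1018

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI (2026) The reconstruction threshold for the ferromagnetic four-state Potts model. Preprint, \url{https://github.com/openai/math}

\bibitem[Ricci-Tersenghi et~al.(2019)]{RSZ}
Ricci-Tersenghi F, Semerjian G, Zdeborov\'a L (2019) Typology of phase transitions in Bayesian inference problems. Phys Rev E 99:042109

\bibitem[Sly(2011)]{Sly}
Sly A (2011) Reconstruction for the Potts model. Ann Probab 39:1365--1406

\end{thebibliography}

\end{document}
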